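\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbf{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\uu}{\mathbf{u}}

\numberwithin{equation}{section}

\begin{document}

\title{Lower bounds for the non-reversible guided Metropolis kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
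\maketitle

\begin{abstract}
We prove lower bounds on the Monte Carlo error of the $\Delta$-guided Metropolis kernel of \citet{KS}, for every unbiased proposal kernel and every target distribution. We compare it with a reversible Metropolis kernel whose proposal takes a random number of steps in one direction without looking at the target. Both kernels evaluate the target once per iteration. For one fixed law of the number of steps, the reversible kernel is as good as the guided kernel up to a universal factor, for every square-integrable function. Here the error is the supremum over $n$ of $n$ times the stationary mean squared error of $n$ iterations. We characterise the nonincreasing laws with this property. If proposal steps are charged as well, a guided kernel with relaxation time $\tau$ gains at most a factor of order $\log^2\tau$ over the best reversible kernel of this type, and a spike-and-slab target attains this order. For the asymptotic variance, when the times between changes of direction are finite, the comparison holds up to an additive term that is polylogarithmic in these times.
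\end{abstract}

\section{Introduction}

\subsection{Efficiency of the guided Metropolis kernel}

A reversible Markov chain with small steps explores its state space diffusively. Non-reversible Markov chain Monte Carlo methods try to avoid this by remembering a direction of travel. The guided walk of \citet{Gustafson} is one of the simplest. It moves along the real line in one direction until a proposal is rejected, and then turns round.

\citet{KS} extended the guided walk to general state spaces. They order the states by a statistic $\Delta$ and ask that the proposal kernel $Q$ be \emph{unbiased}, so that it increases and decreases $\Delta$ with equal probability. Then $Q$ is the average of an upward Markov kernel $Q_+$ and a downward Markov kernel $Q_-$, and the guided kernel $P_G$ switches between them at each rejection. They built many unbiased kernels from Haar measures. By a theorem of \citet{AL}, $P_G$ is never worse than the Metropolis kernel $P$ of $Q$ in terms of variance, and in one experiment of \citet{KS} it is about ten times more efficient.

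In this paper we ask how large the advantage of $P_G$ over reversible Metropolis kernels can be. Against $P$ itself it can be quadratic: on a flat target of length $\ell$, the relaxation time falls from order $\ell^2$ to order $\ell$. However, unbiasedness also gives the reversible sampler new proposals. For any probability weights $w=(w_1,w_2,\ldots)$, the kernel
\[
Q_w=\sum_{k\ge1}w_k\,\frac{Q_+^k+Q_-^k}{2}
\]
is reversible for the same reference measure as $Q$. Its Metropolis kernel $P_w$ has no direction variable and evaluates the target only at the proposed point. We show that these kernels recover almost all of the gain from guiding, whatever the target.

More precisely, let $V(f,\cdot)$ be the supremum over $\lambda$ of the pseudo asymptotic variance $\Var_\lambda(f,\cdot)$ used by \citet{KS}. Up to a factor of two, it is the least $v$ such that the stationary mean squared error is at most $v/n$ for every sample size $n$. Let $\tau(\cdot)$ be its largest value over functions of unit variance, which we call the relaxation time. Our results are as follows.
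\begin{itemize}
\item With $w_k\propto k^{-3/2}$, for every unbiased $Q$, every target and every square-integrable $f$,
\[
V(f,P_G)\ge V(f,P_w)/728 .
\]
For nonincreasing $w$, such an inequality holds with some positive constant if and only if $\sum_n(\sum_{k\le n}k^2w_k)^{-1}<\infty$ (Theorems \ref{thm:main} and \ref{thm:weights}).
\item Suppose that $\tau=\tau(P_G)$ is finite. There are weights, depending only on $\tau$, for which $\tau(P_w)=O(\tau)$ and a proposal takes $O(\log^2(2\tau))$ steps on average (Example \ref{ex:consequences}). So the gain is at most a squared logarithm even if a proposal step costs as much as a target evaluation.
\item The squared logarithm is needed. For the Gaussian guided walk there are targets with $\tau\to\infty$ on which $\tau(P_w)\sum_kkw_k$ is at least of order $\tau\log^2\tau$ for every $w$ (Theorem \ref{thm:spike}).
\item For the asymptotic variance, the comparison holds up to an additive term involving $\log^{1+\varepsilon}(1+L)$, where the time $L$ between changes of direction is assumed finite. No fixed $w$ allows $\varepsilon=0$ (Theorem \ref{thm:asymptotic} and Example \ref{ex:flat}).
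\end{itemize}

The main idea is to cut the guided chain into runs of constant direction. The kernel $P_w$ can jump between any two points of a run. Across a change of direction, the future is a conditionally independent copy of the reversed past, so no ballistic motion is carried from one run to the next. A variational inequality combines these two facts without any assumption on the target.

\subsection{Literature review}

The quadratic speed-up of a lifted walk on a path was proved by \citet{DHN}. \citet{CLP} showed that lifting a finite reversible chain cannot do essentially better. Square-root limits have since been obtained for continuous state spaces \citep{RS}, for lifts of diffusions \citep{ELlift} and for subgeometric diffusions \citep{GRW}. Quadratic speed-ups for particular lifted chains were recently proved by \citet{ELrelax} and \citet{Dubail}. In the other direction, \citet{AL} and \citet{GM} bound the variance of a lifted sampler from above. These results compare a non-reversible process with the reversible process from which it was built. In our setting this is the case $w_1=1$, where Theorem \ref{thm:main} gives a square-root bound. Other weights give bounds that are linear and hold for each function separately.

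The closest results known to us concern densities on $\RR$ with tails $|x|^{-1-r}$. \citet{JR} showed that the polynomial convergence rate of the random-walk Metropolis kernel rises from $r/2$ to $r/\eta$ when the increments have tail index $\eta<2$. \citet{LZL} showed that the guided walk has rate $r$, and raised the question of combining guiding with heavy tails. On this family, therefore, guiding has the same effect as Cauchy increments. We give a variance comparison of this kind for all targets and all guided kernels. Example \ref{ex:heavy} shows that, for some very heavy-tailed increments, the two accelerations cannot compound by more than a squared logarithm in relaxation time.

Several ingredients are familiar. Many proposal steps followed by one acceptance test are used in Hamiltonian Monte Carlo \citep{Duane} and in surrogate transitions \citep{Liu}. Cutting a non-reversible trajectory into blocks to study its variance appears in \citet{Neal}, and for the zig-zag process in \citet{BD}.

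\subsection{Construction of the paper}

Section \ref{sec:multi} recalls the guided kernel and introduces the reversible kernels $P_w$. Section \ref{sec:runs} develops the tools: the run measure, a variational inequality for the guided kernel, and an estimate for the Dirichlet form of $P_w$. The lower bounds are proved in Section \ref{sec:lower}, which ends with examples. Section \ref{sec:sharp} constructs targets showing that the bounds are sharp, and Section \ref{sec:discussion} discusses their scope.

\subsection{Some variance related concepts}

Let $\Pi$ be a probability measure on a standard Borel space $E$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$, and $L^2_0(\Pi)$ for the functions with mean zero. Let $P$ be a Markov kernel on $E$ or on $E\times\{-,+\}$, and let $(X_t)_{t\in\ZZ}$ be the $E$-valued component of a stationary chain with kernel $P$ and $X_0\sim\Pi$. For $f\in L_0^2(\Pi)$ and $\lambda\in[0,1)$, set $v_n=\Var(n^{-1/2}\sum_{t=1}^nf(X_t))$ and
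\begin{equation}\label{eq:abel}
\Var_\lambda(f,P)=\sum_{k\in\ZZ}\lambda^{|k|}\,\EE[f(X_0)f(X_k)]=(1-\lambda)^2\sum_{n\ge1}n\lambda^{n-1}v_n .
\end{equation}
This is a weighted average of the $v_n$. As $\lambda\uparrow1$ it tends to the asymptotic variance $\Var(f,P)=\lim_nv_n$ whenever that limit exists. The \emph{uniform variance} and the \emph{relaxation time} are
\[
V(f,P)=\sup_{0\le\lambda<1}\Var_\lambda(f,P),\qquad
\tau(P)=\sup_{f\in L^2_0(\Pi),\ \|f\|=1}V(f,P).
\]
We exclude point masses $\Pi$, so that $\tau(P)\ge1$. We have
\begin{equation}\label{eq:uniform}
V(f,P)\le\sup_nv_n\le2V(f,P).
\end{equation}
The first inequality follows from (\ref{eq:abel}). For the second, take $\lambda=(n-1)/(n+1)$. Then $v_n$ and $\Var_\lambda$ are the integrals of
\[
\frac{\sin^2(n\theta/2)}{n\sin^2(\theta/2)}\qquad\text{and}\qquad\frac{n}{1+(n^2-1)\sin^2(\theta/2)}
\]
against the spectral measure of $f(X_t)$, and the first function is at most twice the second.

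If $P$ is $\Pi$-reversible, its Dirichlet form is $\DD_P(u)=\frac12\EE[(u(X_1)-u(X_0))^2]$. With the convention $0/0=0$, the spectral theorem gives
\begin{equation}\label{eq:reversible}
\sup_{u\in L^2(\Pi)}\frac{\langle f,u\rangle^2}{\DD_P(u)}\le V(f,P)\le\Var(f,P)+\|f\|^2=2\sup_{u\in L^2(\Pi)}\frac{\langle f,u\rangle^2}{\DD_P(u)} .
\end{equation}
The equality is the usual variational formula \citep[see][]{KV}. The first inequality holds because $V$ dominates both $\Var(f,P)$ and $\|f\|^2$, and the second because $(1+\lambda x)/(1-\lambda x)\le2/(1-x)$ on $[-1,1]$. In particular,
\begin{equation}\label{eq:gap}
1/\gap(P)\le\tau(P)\le2/\gap(P),
\end{equation}
where $\gap(P)$ is the infimum of $\DD_P(u)/\|u\|^2$ over $L^2_0(\Pi)\setminus\{0\}$. For non-reversible kernels, the relation between worst-case errors of averages and a notion of spectral gap is studied by \citet{Chatterjee}.

\section{Multi-step kernel}\label{sec:multi}

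\subsection{Unbiasedness and guided Metropolis kernel}

We use the setting of \citet{KS}. Let $\mu$ be a $\sigma$-finite measure on $E$, and let $Q$ be a $\mu$-reversible Markov kernel. The target is $\Pi(\dif x)=\pi(x)\mu(\dif x)$. Without an argument, $\pi$ denotes the usual constant. The \emph{Metropolis kernel} of $(Q,\Pi)$ proposes $y\sim Q(x,\cdot)$ and accepts it with probability
\[
\alpha(x,y)=\min\{1,\pi(y)/\pi(x)\}.
\]
All our chains stay in $\{x:\pi(x)>0\}$.

Let $\Delta$ map $E$ to a totally ordered set, with $\{(x,y):\Delta x<\Delta y\}$ measurable. The kernel $Q$ is \emph{$\Delta$-unbiased} if $Q(x,\{y:\Delta x<\Delta y\})=Q(x,\{y:\Delta y<\Delta x\})$ for all $x$. We assume this throughout. It says exactly that
\begin{align*}
Q_+(x,\dif y)&=\bigl(2\cdot1_{\{\Delta x<\Delta y\}}+1_{\{\Delta x=\Delta y\}}\bigr)Q(x,\dif y),\\
Q_-(x,\dif y)&=\bigl(2\cdot1_{\{\Delta y<\Delta x\}}+1_{\{\Delta x=\Delta y\}}\bigr)Q(x,\dif y)
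\end{align*}
are Markov kernels. By the reversibility of $Q$,
\begin{equation}\label{eq:dual}
\mu(\dif x)Q_+(x,\dif y)=\mu(\dif y)Q_-(y,\dif x).
\end{equation}

\begin{definition}[$\Delta$-guided Metropolis kernel]
For $z\in\{-,+\}$, let $A_z(x,\dif y)=\alpha(x,y)Q_z(x,\dif y)$ and $r_z(x)=1-A_z(x,E)$. The kernel $P_G$ moves from $(x,z)$ to $(y,z)$ according to $A_z(x,\dif y)$, and to $(x,-z)$ with probability $r_z(x)$.
\end{definition}

The measure $\Pi_G=\Pi\otimes(\delta_-+\delta_+)/2$ is invariant for $P_G$. We write $(X_t,Z_t)_{t\in\ZZ}$ for the corresponding stationary chain.

\subsection{Multi-step Metropolis kernel}

A \emph{weight} is a sequence $w_1\ge w_2\ge\cdots\ge0$ with sum one. Iterating (\ref{eq:dual}) gives $\mu(\dif x)Q_+^k(x,\dif y)=\mu(\dif y)Q_-^k(y,\dif x)$, so the proposal in the next definition is $\mu$-reversible.

\begin{definition}[Multi-step Metropolis kernel]
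For a weight $w$, let $Q_w=\sum_kw_k(Q_+^k+Q_-^k)/2$. The Metropolis kernel $P_w$ of $(Q_w,\Pi)$ is called the multi-step Metropolis kernel. Its Dirichlet form is denoted by $\DD_w$.
\end{definition}

One iteration from $x$ runs as follows.
\begin{enumerate}
\item Draw $k\sim w$ and a uniform sign $z$, and set $y=x$.
\item Repeat $k$ times: replace $y$ by a draw from $Q_z(y,\cdot)$.
\item Move to $y$ with probability $\alpha(x,y)$.
\end{enumerate}
The target enters only in the last step. The mean number of proposal steps is $c(w)=\sum_kkw_k$. The efficiency of $P_w$ will be governed by
\[
m_w(s)=\sum_{k\le\max\{s,1\}}k^2w_k,\qquad R_w(n)=\int_0^n\frac{\dif s}{m_w(s)}\qquad(0<n\le\infty).
\]
For an integer $N$ we have $R_w(N)=1/w_1+\sum_{n=1}^{N-1}1/m_w(n)$.

\begin{example}[Weights]\label{ex:weights}
Let $\zeta=\sum_kk^{-3/2}<2.62$ and $\varepsilon>0$.
\begin{itemize}
\item[(a)] If $w_1=1$, then $Q_w=Q$ and $R_w(n)=n$.
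\item[(b)] If $w_k=k^{-3/2}/\zeta$, then $m_w(n)\ge2n^{3/2}/(3\zeta)$ for integers $n$, and $R_w(\infty)\le\zeta+3\zeta^2/2<13$.
\item[(c)] For an integer $N\ge3$, let $w_k\propto k^{-2}\min\{k^{1/2},\log N\}1_{\{k\le N\}}$. The normalising sum lies in $[1,\zeta]$, and $m_w(n)\ge2n\min\{n^{1/2},\log N\}/(3\zeta)$ for integers $n\le N$. Since $\sum_{k\le N}1/k\le2\log N$,
\[
c(w)\le2\log^2N,\qquad R_w(N)\le\zeta+3\zeta(\zeta+2)/2<21 .
\]
\item[(d)] If $w_k\propto k^{-2}\log^{-1-\varepsilon}(1+k)$, then $c(w)<\infty$ and $R_w(n)=O(\log^{2+\varepsilon}n)$.
\item[(e)] If $w_k\propto k^{-1}\log^{-1-\varepsilon}(1+k)$, then $R_w(\infty)<\infty$.
\end{itemize}
In (d) and (e) we used $m_w(n)\ge n^3w_n/3$.
\end{example}

For the main example of \citet{KS}, the intermediate steps are cheap.

\begin{example}[Autoregressive mixture kernel]\label{ex:mpcn}
Let $E=\RR^d\setminus\{0\}$ with $d\ge2$, and let $\rho\in(0,1]$. After an affine change of variables, the autoregressive mixture kernel has $\Delta x=|x|^2$ and proposes
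\[
y=(1-\rho)^{1/2}x+(\rho/\chi)^{1/2}|x|\,W,\qquad\chi\sim\chi^2_d,\quad W\sim\mathcal N_d(0,I_d).
\]
Fix the starting direction $e=x/|x|$. Describe a point by its coordinate $a$ along $e$ and its distance $b$ from the axis $\RR e$. One proposal changes these to
\[
a'=(1-\rho)^{1/2}a+\sigma W_1,\qquad b'^2=\{(1-\rho)^{1/2}b+\sigma W_2\}^2+\sigma^2\chi',
\]
where $\sigma^2=\rho(a^2+b^2)/\chi$ and $\chi'\sim\chi^2_{d-2}$. The direction of the move depends only on these scalars, so a step of $Q_\pm$ needs two scalar trials on average. The law $Q_\pm^k(x,\cdot)$ is invariant under the orthogonal maps that fix $e$. Hence the final point can be generated as $ae+b\vartheta$, with $\vartheta$ uniform on the unit sphere of $e^\perp$. In these coordinates a draw from $Q_w$ takes $O(d+c(w))$ scalar operations and random variates on average.
\end{example}

\section{Runs of the guided chain}\label{sec:runs}

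\subsection{Run measure}

A \emph{run} is the part of the guided chain on a maximal time interval on which $Z_t$ is constant. In this section we assume that
\begin{equation}\label{eq:finite}
\text{almost surely, all runs of the stationary guided chain are finite.}
\end{equation}
This is automatic if $\Delta$ is real-valued and $Q(x,\{y:\Delta y=\Delta x\})=0$ for all $x$. Indeed, by the Poincar\'e recurrence theorem, a path with one change of direction has infinitely many in both directions of time. On the invariant event that there is none, $\arctan\Delta X_t$ would be bounded, stationary and strictly monotone, so this event is null.

We use only two properties of $A_\pm$:
\begin{equation}\label{eq:two}
\Pi(\dif x)A_+(x,\dif y)=\Pi(\dif y)A_-(y,\dif x),\qquad A_z(x,\dif y)\le\alpha(x,y)Q_z(x,\dif y).
\end{equation}
The first follows from (\ref{eq:dual}). Both survive if $A_\pm$ is multiplied by a constant $p\in(0,1)$. This will let us remove (\ref{eq:finite}) from the main theorem.

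Write a run as $\omega=(z;x_1,\ldots,x_L)$ and its reversal as $\omega^*=(-z;x_L,\ldots,x_1)$. The run starts at $\xi=(x_1,z)$. The next run starts at $\xi^*=(x_L,-z)$, which is also where $\omega^*$ starts.

\begin{definition}[Run measure]
The run measure $\NN$ assigns to a set of runs the probability that a run starts at time $0$ and belongs to that set. On runs of length $L$ and direction $z$ it equals
\[
\tfrac12\,\Pi(\dif x_1)\,r_{-z}(x_1)\,A_z(x_1,\dif x_2)\cdots A_z(x_{L-1},\dif x_L)\,r_z(x_L).
\]
We write $\NN[\cdot]$ for the integral with respect to $\NN$.
\end{definition}

By (\ref{eq:two}), $\NN$ is invariant under $\omega\mapsto\omega^*$. The images of $\NN$ under $\xi$ and $\xi^*$ therefore coincide, and they are dominated by $\Pi_G$. Let $\omega_0$ be the run containing time $0$, let $L_0$ be its length, and let $i_0$ be the position of time $0$ in it. Splitting according to $i_0$ and using stationarity, we get
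\begin{equation}\label{eq:palm}
\EE[h(\omega_0,i_0)]=\NN\Bigl[\sum_{i=1}^Lh(\omega,i)\Bigr]
\end{equation}
for nonnegative or integrable $h$. For functions $f,u$ on $E$, write $\ff=(f(x_1),\ldots,f(x_L))$, and likewise $\uu$. Then (\ref{eq:palm}) gives $\langle f,u\rangle=\NN[\ff\cdot\uu]$.

\subsection{Variational inequality}

The next proposition is the key step. It bounds the variance of the guided kernel from below by means of test vectors that may depend on the whole run.

\begin{proposition}\label{prop:variational}
Let $f\in L^2_0(\Pi)$, $b\in L^2(\Pi)$, $\theta>0$ and $\lambda=1/(1+\theta)$. Let $y=y(\omega)\in\RR^L$ be measurable with $\NN[|y|^2]<\infty$, and suppose that $\sum_{i<L}(y_{i+1}-y_i)^2\le\theta^2|y|^2$ for every run. Then
\begin{equation}\label{eq:variational}
\NN[\ff\cdot y]^2\le\Var_\lambda(f,P_G)\;\NN\Bigl[\theta|y|^2+\tfrac12\{y_1-b(x_1)\}^2+\tfrac12\{y_L-b(x_L)\}^2\Bigr].
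\end{equation}
\end{proposition}

\begin{proof}
We first write $\Var_\lambda$ as a sum of two nonnegative terms. Let $\Lambda=(\lambda^{|i-j|})_{i,j\le L}$, and let $F=\sum_{k\ge0}\lambda^kP_G^kf\in L^2(\Pi_G)$. For $a,a'\in L^2(\Pi_G)$, set
\[
B(a,a')=\NN\bigl[a(\xi)a'(\xi)-\lambda^La(\xi^*)a'(\xi)\bigr].
\]
This form is symmetric by reversal invariance, and nonnegative by the Cauchy--Schwarz inequality. The Markov property at the start of a run and at the start of the next run gives
\[
\NN[F(\xi)a(\xi)]=\NN\bigl[\{(\Lambda\ff)_1+\lambda^LF(\xi^*)\}a(\xi)\bigr].
\]
Together with reversal invariance, this yields
\begin{equation}\label{eq:B}
\NN[(\Lambda\ff)_1a(\xi)]=\NN[(\Lambda\ff)_La(\xi^*)]=B(F,a).
\end{equation}
In the first sum in (\ref{eq:abel}), separate the event that times $0$ and $k$ lie in the same run. By (\ref{eq:palm}) it contributes $\NN[\ff^\top\Lambda\ff]$. By the strong Markov property at the start of the next run, the rest contributes
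\[
2\,\NN\Bigl[\sum_{i=1}^Lf(x_i)\lambda^{L-i+1}F(\xi^*)\Bigr]=2\lambda\,\NN[(\Lambda\ff)_LF(\xi^*)].
\]
Hence
\begin{equation}\label{eq:decomposition}
\Var_\lambda(f,P_G)=\NN[\ff^\top\Lambda\ff]+2\lambda B(F,F).
\end{equation}

Next let $\kappa=\lambda/(1+\lambda)$. The matrix $\Lambda$ is positive definite, and its well-known tridiagonal inverse satisfies, also for $L=1$,
\begin{equation}\label{eq:inverse}
y^\top\Lambda^{-1}y=\frac{\lambda}{1-\lambda^2}\sum_{i<L}(y_{i+1}-y_i)^2+\frac{1-\lambda}{1+\lambda}|y|^2+\kappa(y_1^2+y_L^2).
\end{equation}
Put $b_1=b(x_1)$, $b_L=b(x_L)$ and $\beta=\kappa(b_1e_1+b_Le_L)$, where $e_i$ are the coordinate vectors. Regard $b$ as a function on $E\times\{-,+\}$. By (\ref{eq:B}),
\[
\NN[\ff\cdot y]=\NN[\ff\cdot(y-\Lambda\beta)]+2\kappa B(F,b).
\]
The Cauchy--Schwarz inequality and (\ref{eq:decomposition}) bound the square of this by $\Var_\lambda(f,P_G)$ times
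\begin{equation}\label{eq:factor}
\NN\bigl[y^\top\Lambda^{-1}y-2\beta\cdot y+\beta^\top\Lambda\beta\bigr]+\frac{2\kappa^2}{\lambda}B(b,b).
\end{equation}
Now
\begin{align*}
\beta^\top\Lambda\beta&=\kappa^2(b_1^2+b_L^2+2\lambda^{L-1}b_1b_L),\\
\frac{2\kappa^2}{\lambda}B(b,b)&=\kappa^2\,\NN\bigl[\lambda^{-1}(b_1^2+b_L^2)-2\lambda^{L-1}b_1b_L\bigr].
\end{align*}
The cross terms cancel, and $\kappa^2(1+\lambda^{-1})=\kappa$. By (\ref{eq:inverse}), the expression (\ref{eq:factor}) therefore equals
\[
\NN\Bigl[\frac{1+\theta}{\theta(2+\theta)}\sum_{i<L}(y_{i+1}-y_i)^2+\frac{\theta}{2+\theta}|y|^2+\kappa(y_1-b_1)^2+\kappa(y_L-b_L)^2\Bigr].
\]
The first two terms add up to at most $\theta|y|^2$, and $\kappa\le1/2$.
\end{proof}

\subsection{Dirichlet form on a run}

Fix a weight $w$. For $y\in\RR^L$, let
\[
D(y)=\frac12\sum_{1\le i<i'\le L}w_{i'-i}(y_i-y_{i'})^2 .
\]

\begin{proposition}\label{prop:dirichlet}
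For $u\in L^2(\Pi)$, we have $\NN[D(\uu)]\le\DD_w(u)$.
\end{proposition}

\begin{proof}
A product of successive acceptance probabilities is at most the acceptance probability between the two endpoints. Thus (\ref{eq:two}) gives $A_z^k(x,\dif y)\le\alpha(x,y)Q_z^k(x,\dif y)$. By (\ref{eq:palm}),
\begin{align*}
\NN[D(\uu)]&=\frac12\sum_kw_k\,\EE\bigl[\{u(X_k)-u(X_0)\}^2;\,Z_0=\cdots=Z_k\bigr]\\
&=\frac14\sum_kw_k\sum_z\int\Pi(\dif x)A_z^k(x,\dif y)\{u(y)-u(x)\}^2\le\DD_w(u).\qedhere
\end{align*}
\end{proof}

We analyse $D$ in the orthonormal cosine basis of $\RR^L$,
\[
\varphi_0(i)=L^{-1/2},\qquad\varphi_j(i)=(2/L)^{1/2}\cos\{\pi j(i-\tfrac12)/L\}\quad(1\le j<L).
\]
Write $\widehat y_j=y\cdot\varphi_j$. We call $t_j=L/j$ the \emph{scale} of $\varphi_j$, with $t_0=\infty$. Every scale exceeds $1$, and at most $L/s$ indices $j\ge1$ have $t_j>s$. The basis diagonalises the Laplacian of the path, so
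\begin{equation}\label{eq:gradient}
\sum_{i<L}(y_{i+1}-y_i)^2=\sum_j2\{1-\cos(\pi/t_j)\}\widehat y_j^{\,2}\le\sum_j(\pi/t_j)^2\,\widehat y_j^{\,2}.
\end{equation}

\begin{proposition}\label{prop:cosine}
Let $\Phi(t)=\int_0^t2s\,\dif s/m_w(s)$. For $y\in\RR^L$ and $0<n\le\infty$,
\begin{equation}\label{eq:spectral}
\sum_{j\ge1}\widehat y_j^{\,2}/\Phi(t_j)\le D(y),
\end{equation}
and, for every $i$,
\begin{equation}\label{eq:pointwise}
\Bigl(\sum_{j\ge1:\,t_j\le n}\widehat y_j\varphi_j(i)\Bigr)^2\le4R_w(n)D(y).
\end{equation}
\end{proposition}

\begin{proof}
Extend $y$ to the cycle $\ZZ/2L\ZZ$ by $y_{1-i}=y_i$. The extended cosines are orthogonal and have squared norm $2$, so
\[
\sum_{k<L}w_k\sum_{i=1}^{2L}(y_{i+k}-y_i)^2=4\sum_{j\ge1}\widehat y_j^{\,2}\sum_{k<L}w_k\{1-\cos(\pi k/t_j)\}.
\]
The left-hand side counts each unordered pair of points of the cycle at most once. A pair $i<i'$ in $\{1,\ldots,L\}$ has four copies on the cycle, each at distance at least $i'-i$. As $w$ is nonincreasing, the left-hand side is at most $8D(y)$. Using $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$, we obtain
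\[
D(y)\ge\sum_{j\ge1}\widehat y_j^{\,2}\,t_j^{-2}\sum_{k<t_j}k^2w_k .
\]
For $s<t_j$ we have $m_w(s)\le\sum_{k<t_j}k^2w_k$, because $t_j>1$. This proves (\ref{eq:spectral}).

By the Cauchy--Schwarz inequality and (\ref{eq:spectral}), the left-hand side of (\ref{eq:pointwise}) is at most $D(y)$ times
\[
\frac2L\sum_{j\ge1:\,t_j\le n}\Phi(t_j)\le\frac2L\int_0^n\frac{2s}{m_w(s)}\,\frac Ls\,\dif s=4R_w(n).\qedhere
\]
\end{proof}

\section{Lower bounds for the guided Metropolis kernel}\label{sec:lower}

\subsection{Uniform variance and relaxation time}

In this subsection the unbiased kernel $Q$, the target $\Pi$ and the weight $w$ are arbitrary. Condition (\ref{eq:finite}) is not assumed.

\begin{proposition}\label{prop:master}
Let $f\in L^2_0(\Pi)$, $u\in L^2(\Pi)$ and $1\le n<\infty$. Set $V_n=\sup_{\lambda\le n/(n+1)}\Var_\lambda(f,P_G)$. Then
\[
\langle f,u\rangle^2\le28\,V_n\Bigl\{\frac{\|u\|^2}{n}+R_w(n)\DD_w(u)\Bigr\}.
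\]
\end{proposition}

\begin{proof}
Suppose first that (\ref{eq:finite}) holds. On each run, split $\uu=\uu'+\uu''$, where $\uu'$ contains the cosines of scale $t_j>n$, including the constant, and $\uu''$ contains the others.

For $\uu'$, apply Proposition \ref{prop:variational} with $y=\uu'$, $b=u$ and $\theta=\pi/n$. This is allowed by (\ref{eq:gradient}). The two boundary differences are $-\uu''_1$ and $-\uu''_L$. Thus (\ref{eq:pointwise}) and Proposition \ref{prop:dirichlet} give
\begin{equation}\label{eq:coarse}
\NN[\ff\cdot\uu']^2\le V_n\bigl\{\pi\|u\|^2/n+4R_w(n)\DD_w(u)\bigr\}.
\end{equation}

For $\uu''$, we first bound the part of $f$ that lies above a given scale. For $0<s\le n$, let
\[
y^s=\sum_{j\ge1:\,t_j>s}\widehat\ff_j\varphi_j,\qquad\varrho(s)=\NN[|y^s|^2]=\NN[\ff\cdot y^s]\le\|f\|^2 .
\]
The sum has at most $L/s$ terms, so $(y^s_i)^2\le2|y^s|^2/s$ for every $i$. Proposition \ref{prop:variational} with $b=0$ and $\theta=\pi/s$ yields $\varrho(s)^2\le V_n(\pi+2)\varrho(s)/s$. Hence $\varrho(s)\le(\pi+2)V_n/s$, and
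\[
\NN\Bigl[\sum_{t_j\le n}\Phi(t_j)\widehat\ff_j^{\,2}\Bigr]\le\int_0^n\frac{2s\varrho(s)}{m_w(s)}\,\dif s\le(2\pi+4)V_nR_w(n).
\]
By the Cauchy--Schwarz inequality, (\ref{eq:spectral}) and Proposition \ref{prop:dirichlet},
\begin{equation}\label{eq:fine}
\NN[\ff\cdot\uu'']^2\le(2\pi+4)V_nR_w(n)\DD_w(u).
\end{equation}
The claim follows from (\ref{eq:coarse}) and (\ref{eq:fine}), since $\langle f,u\rangle=\NN[\ff\cdot\uu]$ and $(2+\sqrt{2\pi+4})^2<28$.

In general, replace $A_\pm$ by $pA_\pm$ with $p<1$ and keep $P_w$ unchanged. Then (\ref{eq:finite}) and (\ref{eq:two}) hold, so the inequality is valid for the modified guided kernel. That kernel is $pP_G+(1-p)\mathsf J$, where $\mathsf J$ flips the direction. It converges to $P_G$ in operator norm on $L^2(\Pi_G)$ as $p\uparrow1$. Thus $\Var_\lambda$ converges uniformly for $\lambda\le n/(n+1)$, and we can pass to the limit.
\end{proof}

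\begin{theorem}\label{thm:main}
Let $Q$ be $\mu$-reversible and $\Delta$-unbiased, let $\Pi$ have a density with respect to $\mu$, and let $w$ be a weight.
\begin{itemize}
\item[(i)] If $R_w(\infty)<\infty$, then $V(f,P_w)\le56R_w(\infty)\,V(f,P_G)$ for all $f\in L^2_0(\Pi)$.
\item[(ii)] If $\tau=\tau(P_G)<\infty$, then $\tau(P_w)\le112\,\tau R_w(56\tau)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), we may assume $V(f,P_G)<\infty$. Let $n\to\infty$ in Proposition \ref{prop:master} and use (\ref{eq:reversible}). For (ii), take $f=u\in L^2_0(\Pi)$ and $n=56\tau$. Since $V_n\le\tau\|u\|^2$, we get
\[
\|u\|^2\le\tfrac12\|u\|^2+28\,\tau R_w(56\tau)\DD_w(u).
\]
Hence $1/\gap(P_w)\le56\,\tau R_w(56\tau)$, and (\ref{eq:gap}) completes the proof.
\end{proof}

\subsection{Asymptotic variance}

The asymptotic variance of $P_G$ can be far smaller than its uniform variance, because the values of $f$ may cancel over each complete run. The next result limits the benefit of such cancellation. Let $\sigma^2(f)=\liminf_{\lambda\uparrow1}\Var_\lambda(f,P_G)$, which equals $\Var(f,P_G)$ whenever the latter exists.

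\begin{theorem}\label{thm:asymptotic}
In the setting of Theorem \ref{thm:main}, assume (\ref{eq:finite}) and $R_w(\infty)<\infty$. Then, for $f\in L^2_0(\Pi)$,
\[
\Var(f,P_w)\le16R_w(\infty)\,\sigma^2(f)+8\,\EE\Bigl[\frac{f(X_0)^2}{L_0w_{L_0}}\Bigr].
\]
In particular, for the weight of Example \ref{ex:weights}(e), there is $C_\varepsilon$ depending only on $\varepsilon>0$ such that
\begin{equation}\label{eq:additive}
\Var(f,P_w)\le C_\varepsilon\Bigl\{\sigma^2(f)+\EE\bigl[f(X_0)^2\log^{1+\varepsilon}(1+L_0)\bigr]\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\sigma^2(f)<\infty$. Let $u\in L^2(\Pi)$, let $\uu'$ be the constant vector equal to the average of $\uu$, and let $\uu''=\uu-\uu'$. Apply Proposition \ref{prop:variational} with $y=\uu'$ and $b=u$, and let $\theta\downarrow0$. By (\ref{eq:pointwise}) with $n=\infty$ and Proposition \ref{prop:dirichlet},
\[
\NN[\ff\cdot\uu']^2\le4R_w(\infty)\sigma^2(f)\DD_w(u).
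\]
Since $w$ is nonincreasing, $D(\uu)\ge\frac12w_L\sum_{i<i'}(\uu_i-\uu_{i'})^2=\frac12Lw_L|\uu''|^2$. Therefore
\[
\NN[\ff\cdot\uu'']^2\le\NN\Bigl[\frac{2|\ff|^2}{Lw_L}\Bigr]\NN[D(\uu)]\le2\,\EE\Bigl[\frac{f(X_0)^2}{L_0w_{L_0}}\Bigr]\DD_w(u).
\]
Combine the two bounds using $(a+b)^2\le2a^2+2b^2$, and apply (\ref{eq:reversible}).
\end{proof}

\subsection{Examples of lower bounds}

\begin{example}[Choice of the weight]\label{ex:consequences}
Write $\tau=\tau(P_G)$. With the weights of Example \ref{ex:weights}, Theorem \ref{thm:main} gives the following.
\begin{itemize}
\item[(a)] The Metropolis kernel $P$ of $(Q,\Pi)$ satisfies the square-root bound $\tau(P)\le6272\,\tau^2$.
\item[(b)] For $w_k\propto k^{-3/2}$, we have $V(f,P_w)\le728\,V(f,P_G)$ for every $f$. Here $c(w)=\infty$, so this is a statement about the number of target evaluations.
\item[(c)] For any integer $N\ge56\tau$, we have $\tau(P_w)\le2352\,\tau$ and $c(w)\le2\log^2N$. Any polynomial upper bound on $\tau$ thus suffices to obtain $c(w)=O(\log^2(2\tau))$.
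\item[(d)] A single weight with $c(w)<\infty$, chosen with no knowledge of the target, gives $\tau(P_w)\le C_\varepsilon\tau\log^{2+\varepsilon}(2\tau)$.
\end{itemize}
For the guided mixed preconditioned Crank--Nicolson kernel, combine (c) with Example \ref{ex:mpcn}. Its relaxation time is matched, up to a universal factor, by a reversible kernel that uses one target evaluation and on average $O(d+\log^2(2\tau))$ further operations per iteration.
\end{example}

\begin{example}[Heavy-tailed proposals]\label{ex:heavy}
Suppose that $Q_z^k(x,\cdot)\le\gamma kQ_z(x,\cdot)$ for some constant $\gamma$ and all $k,z,x$. Then $\DD_w\le\gamma c(w)\DD_P$, where $P$ is the Metropolis kernel of $(Q,\Pi)$. Part (c) above, with $N=\lceil56\tau\rceil$, and (\ref{eq:gap}) give
\[
\tau(P)\le C\gamma\,\tau\log^2(2\tau)
\]
for every target, with a universal constant $C$. So the guided kernel gains at most a squared logarithm over its own reversible version. The hypothesis holds with $\gamma=1$ for the random walk on $\RR$ with increments $\pm W^{-2}$, where $W\sim\mathcal N(0,1)$. Indeed, the sum of $k$ independent copies of $W^{-2}$ has density $k(2\pi)^{-1/2}x^{-3/2}e^{-k^2/(2x)}$.
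\end{example}

\section{Sharpness}\label{sec:sharp}

\subsection{Piecewise constant targets on $\ZZ$}

For a weight $w$, let $K(w)\in(0,\infty]$ be the least constant such that $V(f,P_w)\le K(w)V(f,P_G)$ for all state spaces, unbiased kernels, targets and $f\in L^2_0(\Pi)$.

\begin{theorem}\label{thm:weights}
There is a universal constant $c_0>0$ such that $c_0R_w(\infty)\le K(w)\le56R_w(\infty)$ for every weight $w$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, let $Q$ be the simple random walk on $\ZZ$, with $\Delta x=x$. Fix $J\ge2$. Place intervals $I_1,\ldots,I_J$ with $|I_j|=2^j$ in a row, separated by gaps of $M\ge2$ sites. Let $p_j=2^{-j}/(1-2^{-J})$. The target spreads mass $(1-1/M)p_j$ uniformly on $I_j$, and mass $1/M$ uniformly on the gaps. Let $f$ increase linearly from $-1$ to $1$ on each $I_j$ and vanish elsewhere.

The guided chain accepts every move within $I_j$. Its time in $I_j$ therefore splits into complete crossings, and $f$ sums to zero over each of them. Hence $|\sum_{t=1}^nf(X_t)|\le h(X_1)+h(X_n)$, where $h=\min\{n,2^j\}$ on $I_j$ and $h=0$ elsewhere. By (\ref{eq:uniform}),
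\[
V(f,P_G)\le\sup_n\frac8n\sum_{j\ge1}2^{-j}\min\{n,2^j\}^2\le32 .
\]

Let $a_j=4^j/m_w(2^j)$ and $S=\sum_{j\le J}p_ja_j$. Take $u=a_jf$ on $I_j$ and $u=0$ elsewhere. The average of $f^2$ on $I_j$ is at least $1/3$, so $\langle f,u\rangle\ge(1-1/M)S/3$. The slope of $u$ on $I_j$ is at most $4a_j2^{-j}$, so moves within $I_j$ contribute at most
\[
\tfrac12p_j\,m_w(2^j)\,(4a_j2^{-j})^2=8p_ja_j
\]
to $\DD_w(u)$. All other moves have total stationary probability at most $2/M+\sum_{k>M}w_k$, and $u$ is bounded uniformly in $M$. By (\ref{eq:reversible}),
\[
\liminf_{M\to\infty}V(f,P_w)\ge\frac{(S/3)^2}{8S}\ge\frac1{72}\sum_{j=1}^J\frac{2^j}{m_w(2^j)}.
\]
Finally, $2^j/m_w(2^j)\ge R_w(2^{j+1})-R_w(2^j)$ and $R_w(2)=2/w_1\le10/m_w(2)$. So the last sum is at least $R_w(2^{J+1})/6$. Let $J\to\infty$.
\end{proof}

\begin{example}[Uniform target]\label{ex:flat}
Take the uniform target on a single interval of $2^j$ sites, with $f$ as above. The guided chain is a deterministic cycle, so $\Var(f,P_G)=0$ and $L_0=2^j$. The same test function gives $\Var(f,P_w)+1\ge4^j/(72m_w(2^j))$. Since
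\[
\sum_j4^{-j}m_w(2^j)=\sum_kk^2w_k\sum_{j:\,2^j\ge k}4^{-j}\le4/3,
\]
this lower bound is not $O(j)$. Thus the additive term in (\ref{eq:additive}) cannot be dropped, and no weight satisfies (\ref{eq:additive}) with $\varepsilon=0$.
\end{example}

\subsection{Spike-and-slab target}

We now show that the squared logarithm is needed. Let $\Delta:E\to\RR$, and suppose that $\mu\circ\Delta^{-1}$ is the Lebesgue measure. In the terminology of \citet{KS}, a kernel has the \emph{$(\Delta,\Gamma)$-random-walk property} if, from every $x$, the increment $\Delta y-\Delta x$ has the same symmetric law $\Gamma$.

Assume that $Q$ has this property, and that $\Gamma$ has finite variance and a density bounded away from zero on bounded sets. This covers the Gaussian random walk on $\RR$. It also covers the kernel of Example \ref{ex:mpcn}, with the equivalent statistic $\log|x|^2$ and $\mu(\dif x)\propto|x|^{-d}\dif x$. Let $W\sim\Gamma$. Multiplying $\Delta$ and $\mu$ by constants, we arrange that $\EE W^2/\EE|W|\le1/2$, and hence $\EE|W|\le1/2$.

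For $\ell\ge2$, let $\pi(x)=1/2$ on the \emph{spike} $\{-1\le\Delta x\le0\}$, let $\pi(x)=1/(2\ell)$ on the \emph{slab} $\{0<\Delta x\le\ell\}$, and let $\pi(x)=0$ elsewhere. Let $f=-1$ on the spike and $f=1$ on the slab.

\begin{theorem}\label{thm:spike}
Under these assumptions the following hold, with $C$ depending only on $\Gamma$.
\begin{itemize}
\item[(i)] $\ell/16\le V(f,P_G)\le C\ell$. If $E=\RR$ and $\Delta x=x$, then also $\ell/16\le\tau(P_G)\le C\ell$.
\item[(ii)] Let $Q'$ be any $\mu$-reversible kernel with the $(\Delta,\Gamma')$-random-walk property, where $a=\int|s|\,\Gamma'(\dif s)\in(0,\infty)$. Then the Metropolis kernel $P'$ of $(Q',\Pi)$ satisfies
\[
V(f,P')\ge\frac{\ell\log^2\ell}{152\,a}.
\]
\end{itemize}
In particular, $c(w)\,\tau(P_w)\ge c(w)\,V(f,P_w)\ge\ell\log^2\ell/76$ for every weight $w$, even one chosen with knowledge of $\ell$.
\end{theorem}

\begin{proof}
(i) The process $(\Delta X_t,Z_t)$ is the guided walk on $[-1,\ell]$ with steps $\pm|W|$, so it suffices to treat $E=\RR$. A move from the spike to the slab is accepted with probability $1/\ell$. By stationarity, $\PP(f(X_0)\ne f(X_1))\le1/\ell$, and so $\EE[f(X_0)f(X_k)]\ge1/2$ for $0\le k\le\ell/4$. Thus $v_n\ge\ell/8$ for $n=\lceil\ell/4\rceil$, and the lower bounds follow from (\ref{eq:uniform}).

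For the upper bounds we use the inequality of \citet{Lorden}: partial sums of independent copies of $|W|$ overshoot any nonnegative level by at most $\EE W^2/\EE|W|$ on average. Inside the slab, the chain keeps its direction until a proposal leaves the slab. By Wald's identity this takes at most $(\ell+1/2)/\EE|W|$ steps on average. An upward passage ends with a change of direction. A downward passage ends in the spike with probability at least $1/2$, by Markov's inequality, and otherwise with a change of direction. So the mean hitting time of the spike is $O(\ell)$, uniformly in the initial state.

In the spike, the direction changes with probability at least $\PP(|W|>1)/2$ at each step. Moves within the spike are accepted and have a density bounded below. Consider the following four steps: a change of direction to $-$, a move into $[-1,-1/2]$, a change of direction to $+$, and an upward move. Omitting the unnecessary ones, we see that every state $\xi$ in the spike satisfies $P_G^{k}(\xi,\cdot)\ge\delta\nu$ for some $k=k(\xi)\le4$. Here $\nu$ is uniform on $[-1/2,0]\times\{+\}$, and $\delta>0$ depends only on $\Gamma$. Repeated trials give a randomised stopping time $\sigma$ such that $(X_\sigma,Z_\sigma)\sim\nu$ and $\EE_\xi\sigma\le C_1\ell$ for every initial state $\xi$.

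For a bounded $\psi$ with $\Pi_G(\psi)=0$, let $\psi_N=\sum_{t<N}P_G^t\psi$. Shifting time by $\sigma$ gives $|\psi_N(\xi)-\nu(\psi_N)|\le2C_1\ell\|\psi\|_\infty$. As $\Pi_G(\psi_N)=0$, we get $\|\psi_N\|_\infty\le4C_1\ell\|\psi\|_\infty$. Hence $\sum_{t<N}(P_G^t-\Pi_G)$ has norm at most $8C_1\ell$ on $L^\infty(\Pi_G)$. By (\ref{eq:two}), the adjoint of $P_G$ is $\mathsf JP_G\mathsf J$, so the same bound holds on $L^1(\Pi_G)$. By interpolation it holds on $L^2(\Pi_G)$. For every centred square-integrable $\psi$ we conclude that
\[
v_n=\frac2n\sum_{N=1}^n\langle\psi,\psi_N\rangle-\|\psi\|^2\le16C_1\ell\|\psi\|^2,
\]
with inner products taken in $L^2(\Pi_G)$. This proves (i).

(ii) Let $H$ be the absolute value of a random variable with law $\Gamma'$, and let $T(s)=\EE[\min\{H,s\}^2]$. Define
\[
g(s)=\frac{1_{[0,\ell]}(s)}{T(\max\{s,1\})},\qquad u(x)=\int_{-\infty}^xg(s)\,\dif s,\qquad U=u(\ell).
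\]
We use $u\circ\Delta$ as a test function. Since $u$ vanishes on $[-1,0]$ and is concave on $[0,\ell]$, we have $\langle f,u\circ\Delta\rangle\ge U/4$. An accepted move that changes $u\circ\Delta$ has an endpoint in the slab, so
\[
\DD_{P'}(u\circ\Delta)\le\frac1{4\ell}\,\EE\int_{-1}^\infty\{u(x+H)-u(x)\}^2\,\dif x .
\]
We split the integral at $0$ and at $H$. As $g$ is nonincreasing on $[0,\infty)$, the part over $x\ge H$ is at most $\int_H^\infty H^2g(s)^2\dif s$. For the part over $[0,H]$, apply Hardy's inequality $\int_0^\infty(\int_x^\infty G)^2\dif x\le4\int_0^\infty s^2G(s)^2\dif s$ to $G=g1_{[0,2H]}$. This gives the bound $16\int\min\{s,H\}^2g(s)^2\dif s$. The expectation of these two parts is thus at most $17\int Tg^2\le17U$.

The part over $[-1,0]$ is at most $U\min\{1,H\}u(H)$. Since $T(s)\ge s^2\PP(H>s)$,
\[
\EE[\min\{1,H\}u(H)]\le\frac{\EE[\min\{1,H\}^2]}{T(1)}+\int_1^\infty\frac{\PP(H>s)}{T(s)}\,\dif s\le2 .
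\]
Therefore $\DD_{P'}(u\circ\Delta)\le19U/(4\ell)$, and (\ref{eq:reversible}) gives $V(f,P')\ge\ell U/76$.

By Fubini's theorem, $\int_0^\infty s^{-2}T(s)\dif s=2a$. The Cauchy--Schwarz inequality now yields
\[
\log^2\ell\le\int_1^\ell\frac{T(s)}{s^2}\,\dif s\int_1^\ell\frac{\dif s}{T(s)}\le2aU,
\]
which proves (ii). The kernel $Q_w$ has the random-walk property with $a=c(w)\EE|W|\le c(w)/2$. This gives the last assertion, which is trivial if $c(w)=\infty$.
\end{proof}

Part (ii) is not restricted to monotone sequences of steps. It gives the same bound for any reversible proposal that composes $Q_+$ and $Q_-$ according to a random word drawn independently of the state, with the mean length of the word in place of $c(w)$.

\section{Discussion}\label{sec:discussion}

Unbiasedness makes the guided kernel easy to implement, and it also limits the advantage of that kernel. Once $Q_+$ and $Q_-$ are Markov kernels in duality, long directed moves can be proposed without consulting the target. In uniform variance, guiding then gains at most a constant factor per target evaluation. In relaxation time, with proposal steps charged as well, its largest possible gain over multi-step kernels is of order $\log^2\tau$. Theorems \ref{thm:main} and \ref{thm:asymptotic} use only the duality (\ref{eq:dual}), so they apply to any pair of Markov kernels that satisfies it, whether or not the pair comes from an order.

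We have not optimised the constants. They are too large to rule out constant-factor gains of the size reported by \citet{KS}, and such gains matter in practice. Determining $\inf_wK(w)$ would be of interest.

Our argument relies on the direction being reversed exactly at each rejection and kept otherwise. We have not treated samplers that partially refresh a velocity between rejections. It is natural to ask whether they obey a similar comparison.

\end{document}
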